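# A Short Proof of the Lower Bound for Density Estimation from Biased Data over Sobolev Balls

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax Lower Bound, Density Estimation, Biased Data, Sobolev Balls, Pigeonhole Principle.

**Abstract.** We give a short proof of Wang and Zhou's lower bound for the $L_p$ risk of density estimation over Sobolev balls, from i.i.d. biased observations whose weight is bounded away from zero and infinity. Both rates in the bound come from one family of densities, by the pigeonhole principle and the Cauchy–Schwarz inequality. The ball must contain a density that satisfies its derivative constraint strictly. This condition is implicit in the original proof, and we show that it is necessary.

## Introduction

Let $f$ be an unknown probability density on $\mathbb R$ and let $g$ be a known weight function. In the biased data model, $f$ is to be estimated from i.i.d. observations $Y_1,\dots,Y_n$ with density
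$$f^Y(y)=\frac{g(y)f(y)}{\mu_f},\qquad \mu_f=\int gf .$$
Such data arise when the chance that a value is recorded depends on the value itself. Wang and Zhou [1, Theorem 3] bound the $L_p$ risk over a Sobolev ball from below by the larger of two rates: a *sparse* rate, which contains a logarithm, and a *dense* rate. For upper bounds, see [2].

For direct observations and Besov balls, Donoho, Johnstone, Kerkyacharian and Picard [3] obtain the two rates from the lemmas of Korostelev and Assouad, and H. Y. Wang [4] obtains them from Fano's lemma. The proof in [1] follows [4]. It builds two wavelet families, thins one of them by the Varshamov–Gilbert lemma, bounds the Kullback–Leibler divergences in each, and applies Fano's lemma twice. In the white noise model, Lepski [5] covers several regimes with one construction, using a multiple testing theorem and a generalized Varshamov–Gilbert lemma.

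Ways of avoiding some of these tools are known. Second moments of likelihood ratios can replace Fano's lemma [6, Theorem 2.6]. Venkataramanan and Johnson [7] use them, on a Varshamov–Gilbert packing, to get error probabilities tending to one in density estimation. Duchi and Wainwright [8] keep Fano's method but replace the packing by a count of neighbours. Closest to our argument is the general inequality of Chen, Guntuboyina and Zhang [9], which combines second moments with small-ball probabilities. Our testing step is an elementary instance of that principle.

In this note we apply it to densities with exactly one bump in each of $s$ blocks, the bump occupying one of $q$ positions. This arrangement is borrowed from the independent blocks prior for sparse normal means [10]. For $q\ge16$ the crudest count of neighbours is already enough, and the two rates are the cases $s=1$ and $q=16$ of a single estimate. Thus one family and one comparison of two measures replace the two separate proofs. We need no wavelets, no packing or entropy estimate, and no minimax lemma, and the proof of the theorem uses none of the results cited above.

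## Preliminaries

Let $N\in\mathbb N^+$, $1\le r<\infty$ and $A,L>0$. The Sobolev ball $\tilde W_r^N(A,L)$ consists of the probability densities $f\in W_r^N(\mathbb R)$ that are supported in an interval of length at most $A$ and satisfy $\|f^{(N)}\|_r\le L$.

We call the ball *nondegenerate* if it contains a density $h$ with $\|h^{(N)}\|_r<L$. The proof in [1] assumes this when it adds a perturbation to $h$ and bounds the sum of the two norms by $L$. Remark 4 shows that the lower bound is false for every other nonempty ball.

Throughout, $g$ is measurable and $0<g_1\le g\le g_2<\infty$, so that $g_1\le\mu_f\le g_2$ for every density $f$. We write $P_f$ and $E_f$ for probability and expectation when $Y_1,\dots,Y_n$ have density $f^Y$. The bias enters only through the following lemma, which also accounts for the dependence of $\mu_f$ on $f$.

**Lemma 1** *Let $f$ and $h$ be densities with $h\ge C_0>0$ wherever $f\ne h$, and put $K=g_2^2/(g_1^2C_0)$. Then for every event $B$,*
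$$P_f(B)^2\le P_h(B)\exp\left(Kn\|f-h\|_2^2\right).$$

**Proof:** Put $u=(f-h)/h$, with $u=0$ where $f=h$. The likelihood ratio of the $i$th observation is $Z_i=(\mu_h/\mu_f)(1+u(Y_i))$. It has mean $1$ under $P_h$, so
$$E_hZ_i^2-1=\frac{\mu_h^2}{\mu_f^2}\operatorname{Var}_h u(Y_i)\le\frac{\mu_h}{\mu_f^2}\int gh\,u^2\le K\|f-h\|_2^2 .$$
By the Cauchy–Schwarz inequality and independence,
$$P_f(B)^2=\big(E_h[\mathbf 1_BZ_1\cdots Z_n]\big)^2\le P_h(B)\left(1+K\|f-h\|_2^2\right)^n ,$$
and $1+x\le e^x$ completes the proof. ∎

## Main result

**Theorem 2** *Let $1\le r,p<\infty$, $N\in\mathbb N^+$, $N>1/r$ and $0<g_1\le g\le g_2<\infty$, and let $\tilde W_r^N(A,L)$ be nondegenerate. There is a constant $c>0$, depending only on $N,r,p,A,L,g_1,g_2$, such that for every $n\ge1$ and every estimator $\hat f_n$ based on $Y_1,\dots,Y_n$,*
$$\sup_{f\in\tilde W_r^N(A,L)}E_f\|\hat f_n-f\|_p\ \ge\ c\,\max\left\{\left(\frac{\ln n}{n}\right)^{\frac{N-1/r+1/p}{2(N-1/r)+1}},\ n^{-\frac N{2N+1}}\right\}.$$

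The statement in [1] also names a scaling function. It does not appear in the conclusion, and we do not need it.

**Proof of Theorem 2:** Take $h$ in the ball with $\|h^{(N)}\|_r<L$. It is continuous, so after translating it we have $h\ge C_0>0$ on some interval $[0,l]$. Let $K$ be as in Lemma 1. Fix a nonzero smooth function $\psi$ with compact support in $(0,l)$ and $\int\psi=0$. Multiplying it by a small constant, we may assume that
$$\|\psi\|_\infty\le C_0,\qquad \|\psi^{(N)}\|_r\le L-\|h^{(N)}\|_r,\qquad K\|\psi\|_2^2\le\tfrac18 .\tag{1}$$
Write $\nu=N-1/r$, and let $s\ge1$ and $q\ge16$ be any integers with
$$n\le s^{2N+1}q^{2\nu+1}\ln q .\tag{2}$$
We show that
$$\sup_{f\in\tilde W_r^N(A,L)}E_f\|\hat f_n-f\|_p\ge\frac{\eta}{14},\qquad\text{where }\ \eta=s^{-N}q^{-\nu-1/p}\|\psi\|_p .\tag{3}$$

*The densities.* Cut $[0,l]$ into $s$ equal blocks and each block into $q$ equal cells. For $\theta=(\theta_0,\dots,\theta_{s-1})\in\{0,\dots,q-1\}^s$, place a bump in cell $\theta_b$ of block $b$:
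$$h_\theta(x)=h(x)+a\sum_{b=0}^{s-1}\psi\big(sqx-(bq+\theta_b)l\big),\qquad a=s^{-N}q^{-\nu}\le1 .$$
Let $d(\theta,\theta')$ be the number of coordinates in which $\theta$ and $\theta'$ differ. Bumps in different cells have disjoint supports, so a change of variables gives
$$\|(h_\theta-h)^{(N)}\|_r=a(sq)^Nq^{-1/r}\|\psi^{(N)}\|_r=\|\psi^{(N)}\|_r,\tag{4}$$
$$Kn\|h_\theta-h\|_2^2=Kna^2q^{-1}\|\psi\|_2^2\le\frac s8\ln q,\tag{5}$$
$$\|h_\theta-h_{\theta'}\|_p^p=\frac{2d(\theta,\theta')}{s}\,\eta^p,\tag{6}$$
where the inequality in (5) uses (1) and (2). Each $h_\theta$ has integral $1$ and vanishes outside the support of $h$. By (1) and (4), it is nonnegative and belongs to $\tilde W_r^N(A,L)$.

*The estimator misses one of them.* Let $B_\theta=\{\|\hat f_n-h_\theta\|_p<\eta/2\}$. If $B_\theta$ and $B_{\theta'}$ both occur, then $d(\theta,\theta')<s/2$ by (6) and the triangle inequality. Given $\theta$, such a $\theta'$ is determined by the set of changed coordinates (at most $2^s$ choices) and their new values (at most $q^{s/2}$ choices).

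Hence at most $2^sq^{s/2}\le q^{3s/4}$ of the events $B_\theta$ occur together, and $\sum_\theta P_h(B_\theta)\le q^{3s/4}$. The sum has $q^s$ terms, so some $\theta$ satisfies $P_h(B_\theta)\le q^{-s/4}$. For this $\theta$, Lemma 1 and (5) give
$$P_{h_\theta}(B_\theta)\le\left(q^{-s/4}q^{s/8}\right)^{1/2}=q^{-s/16}\le2^{-1/4}<\tfrac67 .\tag{7}$$
Thus $E_{h_\theta}\|\hat f_n-h_\theta\|_p\ge\frac17\cdot\frac\eta2$, which proves (3).

*The two rates.* The first rate vanishes at $n=1$, so for that rate let $n\ge2$. Put $\beta=2\nu+1$ and $t=(n/\ln n)^{1/\beta}\ge1$, and take $s=1$, $q=16\lceil t\rceil\le32t$. Since $\ln n\le\sqrt n$, we have $\ln q\ge\ln t\ge(\ln n)/(2\beta)$. Therefore $q^\beta\ln q\ge16^\beta n/(2\beta)\ge n$, so (2) holds, and
$$\eta\ge32^{-\nu-1/p}\|\psi\|_p\left(\frac{\ln n}n\right)^{\frac{\nu+1/p}{2\nu+1}}.$$
For the second rate take $q=16$ and $s=\lceil n^{1/(2N+1)}\rceil\le2n^{1/(2N+1)}$. Then (2) holds, and
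$$\eta\ge2^{-N}16^{-\nu-1/p}\|\psi\|_p\;n^{-\frac N{2N+1}} .$$
Inserting these two choices in (3) proves the theorem. ∎

The following remarks are not used in the proof.

**Remark 3** In both choices $q^s\to\infty$ as $n\to\infty$. So if $\rho_n$ denotes the maximum in Theorem 2, then under the same assumptions (7) also gives, for some $c>0$,
$$\inf_{\hat f_n}\ \sup_{f\in\tilde W_r^N(A,L)}P_f\big(\|\hat f_n-f\|_p\ge c\rho_n\big)\longrightarrow1 .$$

**Remark 4** Nondegeneracy excludes no case in which the bound is true. Suppose that the ball is nonempty and degenerate. Then all its members minimize $\|f^{(N)}\|_r$ among the densities in $W_r^N(\mathbb R)$ supported in an interval of length $A$.

*For $r=1$ this cannot happen.* By scaling, take the interval to be $[-1,1]$. Let $T_N$ be the Chebyshev polynomial, so that $|T_N|<1$ almost everywhere on $[-1,1]$. Integration by parts gives, for each such density,
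$$\|f^{(N)}\|_1>\Big|\int f^{(N)}T_N\Big|=2^{N-1}N!.$$
Let $M$ be the B-spline of degree $N-1$ whose knots are the $N+1$ extremal points of $T_N$. It is a probability density on $[-1,1]$, and its $N$th distributional derivative consists of point masses of alternating signs at the knots [11]. The total variation of that measure is therefore $|\int MT_N^{(N)}|=2^{N-1}N!$. Contracting $M$ slightly and mollifying it shows that this value is the infimum of $\|f^{(N)}\|_1$. Hence there is no minimizer.

*For $r>1$ the bound fails for every $p$.* Translate two members of the ball into the same interval of length $A$. Their average is again in the ball, so strict convexity of $L_r$ forces them to coincide. The ball thus consists of the translates $h(\cdot-\tau)$ of one density $h$, which we take to have mean $0$.

The derivative $h'$ is bounded. For $N\ge2$ it is continuous with compact support. For $N=1$, apply Hölder's inequality to $1=-\int xf'(x)\,dx$ for densities $f$ on $[-A/2,A/2]$. The equality case shows that $h$ is proportional to $((A/2)^{r'}-|x|^{r'})_+$, where $r'=r/(r-1)$.

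Now put
$$\hat\tau=\frac{\sum_iY_i/g(Y_i)}{\sum_i1/g(Y_i)} .$$
The variables $(Y_i-\tau)/g(Y_i)$ are independent, centred and bounded by $A/g_1$, and the denominator is at least $n/g_2$. So, uniformly in $\tau$,
$$E\|h(\cdot-\hat\tau)-h(\cdot-\tau)\|_p\le\|h'\|_p\,E|\hat\tau-\tau|\le\frac{Ag_2\|h'\|_p}{g_1\sqrt n}=o\left(n^{-\frac N{2N+1}}\right).$$
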